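# Online Energy Storage Management: the Optimal Competitive Ratio for Public Storage Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online energy storage management in the network flow model of Kim, Liaghat, Qin and Saberi, with public storage units, online supplies, and offline demands with concave utilities. The horizon is $T$, and storage retains a fraction $\gamma$ of its energy per step. For renewable supplies, they obtained the competitive ratio $O(\log n+\log\gamma^{-T}+\log\Delta_w)$, where $n$ is the number of nodes and $\Delta_w$ is the ratio of the largest to the smallest marginal utility. We show that the optimal ratio, in the worst case over networks and utilities, is
$$\Theta(\log 2H),\qquad H=\min\{T,\lceil 1/(1-\gamma)\rceil\}.$$
In particular, it is a constant for every fixed $\gamma<1$. With production costs $az^\rho$, $\rho>1$, our upper bound grows by a factor of $\rho/(\rho-1)$. The optimal algorithm comes from a minimax argument and is not claimed to be efficient. We also give an explicit algorithm that solves one polynomial-size convex program per step and loses a further factor of $O(\log 2H)$. Both algorithms commit only to the current dispatch and may leave energy in storage at the end.

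**Keywords and phrases** Online Algorithms, Competitive Analysis, Storage, Generalized Flows, Martingales

## 1 Introduction

A grid that depends on wind and sun has to store energy before it knows what the weather will deliver next. A full battery may force the operator to turn down the next supply, and an empty one may leave a valuable demand unserved. In a network, the operator must also decide where to keep the energy.

Kim, Liaghat, Qin and Saberi [11] modeled these decisions as the *Online Energy Storage Management Problem (OESMP)*. In its general setting the storage units are public, so any supply can use any unit that it can reach. They proved that online demands then force a competitive ratio of $\Omega(n)$. For offline demands they obtained
$$O(\log n+\log\gamma^{-T}+\log\Delta_w)$$
with renewable supplies [11, Theorem 4]. With costs $az^\rho$, for $\rho$ bounded away from 1, they obtained $\rho^{\rho/(\rho-1)}$ times this bound [11, Theorem 5]. We know of no later improvement. Their algorithms price each edge exponentially in its load, as in online routing [2, 4]. The resulting bound grows with the network and the range of utilities, and it gets worse as storage gets leakier. We ask which of these dependences are real.

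### Other Related Work

Single storage units have been studied with online prices [5, 18] and under regret [1]. Krishnaswamy, Li and Suriyanarayana [12] consider generalized flows with online sources, but allow earlier decisions to be changed. In online allocation, free disposal removes the dependence on the range of values [7], and Patton [13] obtains a constant ratio for all concave objectives with diminishing returns. Our lower bound shows that no absolute constant is possible for storage.

The closest work in method is that of Kesselheim, Molinaro, Patton and Singla [10]. They derive competitive ratios from the minimax theorem, a compactness argument and martingale inequalities, and we use the same reduction to correlated priors. Their algorithms follow the posterior of the offline optimum, whereas we work with dual prices.

### Our Contributions

Let $H=\min\{T,\lceil 1/(1-\gamma)\rceil\}$, with $H=T$ if $\gamma=1$. This is the useful lifetime of stored energy. Let $\kappa=1$ if all supplies are renewable, and $\kappa=\rho/(\rho-1)$ if there are also costs $az^\rho$ with $\rho>1$. Section 2 allows a wider class of costs.

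▶ **Theorem 1.** *OESMP with public storage units, offline demands and concave utilities admits a deterministic online algorithm with competitive ratio $O(\kappa\log 2H)$.*

Both $\log n$ and $\log\Delta_w$ disappear. The term $\log\gamma^{-T}$, which is linear in $T$, is replaced by one that is at most logarithmic in $T$ and is bounded for each fixed $\gamma<1$. The factor $\rho^{\rho/(\rho-1)}\ge\rho$ becomes $\kappa$, which is at most 2 for $\rho\ge2$. The analysis in [11] also incurs a term $\log T$, which it absorbs into $\log\gamma^{-T}$. So, up to constants, Theorem 1 is never worse than what is proved there.

The dependence on $T$ and $\gamma$ is optimal (Appendix A).

▶ **Theorem 2.** *For every $T$ and $\gamma$, every randomized online algorithm for OESMP with public storage units and offline demands has competitive ratio $\Omega(\log 2H)$. This holds with three nodes, one storage unit, renewable supplies, and linear utilities whose slopes vary over time.*

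Thus Theorem 1 is tight for renewable supplies and whenever $\rho$ is bounded away from 1. We do not determine the best dependence on $\rho$ as $\rho\to1$. Theorem 1 is an existence result, and we complement it with an explicit algorithm (Section 4).

▶ **Theorem 3.** *In the setting of Theorem 1, there is a deterministic $O(\kappa\log^2 2H)$-competitive algorithm that solves one convex program of polynomial size per step.*

If the storage units have different decay factors, Theorems 1 and 3 hold with $T$ in place of $H$. Our algorithms use the fact that OESMP asks only for the current dispatch at each step. The algorithms of [11] additionally fix the whole route of each unit when it is generated, and we claim no upper bound under that restriction.

To prove Theorem 1 (Section 3), we fix a distribution over inputs. The dual of the best online algorithm then assigns a random price $p$ to each node. We would like to turn these prices into an offline dual solution by replacing $p$ with the smallest forecast $\min_s\mathbb E_s p$ ever made of it. However, this replacement can greatly increase the price differences along edges. Our main technical result, Lemma 8, approximates a soft version of the minimum very accurately while increasing expected differences by only a logarithmic factor.

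## 2 Notations and Preliminaries

### Storage Management Problem

The network is a directed graph $G=(V,E)$ whose edges, called *lines*, have finite capacities $C_e$. A storage unit $r$ starts empty. It can carry up to $L_r<\infty$ units to the next step, of which a fraction $\gamma\in(0,1]$ arrives. Each demand has a concave nondecreasing utility $W$ with $W(0)=0$ and bounded slope. The network and all demands are known in advance.

A supply is revealed at its own step. It has a continuous, convex, nondecreasing cost $Q:[0,\bar z]\to\mathbb R_{\ge0}$ such that
$$Q(\lambda z)\le\lambda^\rho Q(z)\qquad(0\le\lambda\le1),\tag{1}$$
where $\rho>1$ is known. This covers renewable supplies ($Q=0$), costs $az^{\rho'}$ with $\rho'\ge\rho$, and mixed supplies $a((z-z_0)^+)^{\rho'}$. No node is both a supply and a demand in one step, so we may bound production and consumption at each node by $U=\sum_eC_e+\sum_rL_r$.

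### Timed Networks

We use a slight generalization of time-expanded graphs. In a *timed network*, each node $v$ has a *label* $t(v)\in[T]$. Each edge $e=(u,v)$ has $t(u)\le t(v)$, a finite capacity $c_e$, and a gain $\gamma_e\in(0,1]$. A *solution* $X$ consists of flows $x_e\in[0,c_e]$, consumptions $y_v\in[0,U]$ and productions $z_v\in[0,\bar z_v]$ such that
$$y_v+\sum_{e\text{ out of }v}x_e\le z_v+\sum_{e\text{ into }v}\gamma_ex_e\qquad\text{for all }v.\tag{2}$$
Its utility is $\mathcal W(X)=\sum_vW_v(y_v)$, its cost is $\mathcal Q(X)=\sum_vQ_v(z_v)$, and its value is their difference. Nodes without a demand have $W_v=0$, and nodes without a supply have $\bar z_v=0$. At step $t(v)$, an online algorithm learns the supply at $v$ and fixes $y_v$, $z_v$ and the flows out of $v$.

OESMP is the timed network $G^*$ that has a copy of $G$, called *layer* $t$, for each step $t$. Storage edges $(r,t)\to(r,t+1)$ have capacity $L_r$ and gain $\gamma$. Constraint (2) permits discarding energy, but Lemma 4 shows that this is never necessary.

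In all our networks, cycles have gain 1. By flow decomposition [17], any solution can be replaced by a sum of path flows from supplies to demands, with the same consumption and no more production. When splitting or merging copies of a node, we use the following consequences of concavity and convexity, for $c\ge q\ge1$:
$$\sum_{i=1}^qW(y_i)\ge W\Big(\sum_{i=1}^qy_i\Big),\qquad W\Big(\frac1c\sum_{i=1}^qy_i\Big)\ge\frac1c\sum_{i=1}^qW(y_i),\qquad Q\Big(\frac zc\Big)\le\frac{Q(z)}c.\tag{3}$$

### Competitive Analysis

Let $\mathsf{OPT}$ be the best value in hindsight. An algorithm is $c$-competitive if $\mathsf{ALG}\ge\mathsf{OPT}/c-c_0$ on every instance, for a constant $c_0$. Our upper bounds have $c_0=0$. The next lemma is proved in Appendix B.

▶ **Lemma 4.** *(a) An optimal solution $X^*$ satisfies $\mathcal W(X^*)\le\kappa\,\mathsf{OPT}$. (b) Any online algorithm for $G^*$ can be changed, without lowering its value, into one that discards no energy and may leave energy in storage after step $T$.*

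### Duality

We use the minimax theorem [15] in the following form. If $f(a,b)$ is continuous, concave in $a$ on a compact convex set, and convex in $b$ on a convex set, then $\max_a\inf_bf=\inf_b\max_af$.

For a price $p\ge0$, let
$$W^*(p)=\max_{0\le y\le U}(W(y)-py)=\int_0^U(W'(y)-p)^+dy,\qquad Q^*(p)=\max_{0\le z\le\bar z}(pz-Q(z)).$$
Both are nonnegative and continuous, and $Q^*$ is nondecreasing. Giving (2) the multiplier $p_v$ shows that the optimal value is $\inf_{p\ge0}\mathcal D(p)$, where
$$\mathcal D(p)=\sum_v\big(W_v^*(p_v)+Q_v^*(p_v)\big)+\sum_{e=(u,v)}c_e(\gamma_ep_v-p_u)^+.\tag{4}$$

## 3 Public Storage Units: the Optimal Ratio

We first replace $G^*$ by a network in which each unit of energy is exposed to at most $2H$ steps of online routing (Section 3.1). We then reduce competitiveness to the existence of certain operators on random prices (Section 3.2), and construct these operators (Section 3.3).

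### 3.1 Epoch Network

Cut the horizon into *epochs* $I_1,I_2,\dots$ of $H$ steps, the last possibly shorter. Let $w_i=(i-1)H+1$ be the first step of $I_i$. If there are several epochs, then $\gamma^H\le1/e$, so
$$1/(1-\gamma^H)\le2.\tag{5}$$
The *epoch network* $N$ has the following parts for each $i$.

- $A_i$ is a copy of the layers in $I_i\cup I_{i+1}$, with their edges, labels and demands. It has only the supplies of $I_i$.
- $B_i$ is another copy of these layers, with their edges and demands but no supplies. All its nodes have label $w_i$.
- If $I_i$ is not the last epoch, each storage unit $r$ has a *gate* with label $iH$. An edge of capacity $L_r$ and gain 1 enters the gate from the node $(r,iH)$ of $A_i$. For each $j>i$, a *waiting edge* of capacity $L_r$ and gain $\gamma^{w_j-iH}$ goes from the gate to the node $(r,w_j)$ of $B_j$.

▶ **Lemma 5.** *(a) For every solution $X$ of $G^*$, there is a solution of $N$ with utility at least $\mathcal W(X)/3$ and cost at most $\mathcal Q(X)/3$. (b) Every online algorithm for $N$ yields one for $G^*$ with at least $1/6$ of its value.*

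**Proof.** (a) Decompose $X$ into paths. A path that starts in $I_i$ and ends in $I_i\cup I_{i+1}$ is copied into $A_i$.

Consider a path that starts in $I_i$ and ends in $I_{j+1}$, where $j>i$. Write the amount it carries in layer $t$ as $f\gamma^t$. It leaves $I_i$ in some storage unit $r$ and leaves $I_j$ in some unit $r'$. Choose a simple $r$–$r'$ path $\Pi$ in $G$ among the lines that it uses in between.

The new route follows the old one in $A_i$ up to $(r,iH)$, then passes through the gate into $B_j$. There it splits into $H$ parts. Part $t\in I_j$ has share $\eta\gamma^{jH-t}$, where $\eta=(1-\gamma)/(1-\gamma^H)$, so the shares sum to 1. It stays in $r$ until step $t$, crosses $\Pi$ carrying $\eta f\gamma^{jH}$, and stays in $r'$ until the epoch ends. In $I_{j+1}$ all parts follow the old route.

Only the lines and outgoing storage edges of the layers $t\in I_j$ of $B_j$ can be overloaded.

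*Lines.* A path whose $\Pi$ contains $e$ originally crossed $e$ at some step $t'\le jH$. The sum of $f\gamma^{jH}$ over these paths is therefore at most $\sum_{t'\le jH}\gamma^{jH-t'}C_e\le C_e/(1-\gamma)$. By (5), the load on $e$ is at most $2C_e$.

*Storage.* The parts in unit $r$ that have not yet crossed hold at most $\sum_{i<j}\gamma^{t-iH}L_r\le2L_r$. The parts of one path that have crossed hold at most $\eta f\gamma^{jH}\sum_{l<H}\gamma^l=f\gamma^{jH}$. This sums to at most $L_r$ over the paths that leave $I_j$ in $r$.

Hence dividing everything by 3 gives a solution, and (3) gives the stated bounds.

(b) Add the flows of all copies of each layer. There are at most four, and each is decided no later than the layer itself. Realize a waiting edge by keeping its flow in the storage unit. At step $t$, such flows occupy at most $\sum_{i:\,iH\le t}\gamma^{t-iH}L_r\le2L_r$ of unit $r$. Divide by 6 and apply (3). ◀

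### 3.2 Dual Construction

Fix a distribution on finitely many inputs, each with positive probability. Let $\mathcal F_t$ be generated by the supplies of steps $1,\dots,t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

Let $K\ge1$. An operator $\Psi$ on positive $\mathcal F_t$-measurable random variables is *$K$-stable* if $\Psi(\lambda p)=\lambda\Psi p$ for constants $\lambda>0$, and
$$p\le p'\quad\Longrightarrow\quad\Psi p\le\Psi p'\ \text{ and }\ \mathbb E[\Psi p'-\Psi p]\le K\,\mathbb E[p'-p].$$
Applying this to $p$ and $\max(p,p')$ gives, for arbitrary $p$ and $p'$,
$$\mathbb E(\Psi p'-\Psi p)^+\le K\,\mathbb E(p'-p)^+.\tag{6}$$
Let $\mathsf{OPT}_\beta$ be the offline optimum when all utilities are multiplied by $\beta>0$.

▶ **Lemma 6.** *Fix a timed network. Suppose that, for every finite distribution, each node $v$ has a $K$-stable operator $\Psi_v$ on positive $\mathcal F_{t(v)}$-measurable variables such that*

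1. *$\Psi_vp\le p$;*
2. *$\Psi_v1\ge\beta$;*
3. *$\Psi_vp\le\Psi_u(\mathbb E_{t(u)}p)$ for every edge $(u,v)$.*

*Then some deterministic online algorithm has value at least $\mathsf{OPT}_\beta/K$ on every input.*

**Proof.** Fix a finite distribution. The best expected online value is the optimum of a concave program in which the variables of $v$ are $\mathcal F_{t(v)}$-measurable. As is standard in stochastic programming (cf. [14]), give (2) an $\mathcal F_{t(v)}$-measurable multiplier $p_v$. By the minimax theorem, this optimum is the infimum of
$$\mathcal D_{\rm on}(p)=\mathbb E\Big[\sum_v\big(W_v^*(p_v)+Q_v^*(p_v)\big)+\sum_{e=(u,v)}c_e\big(\gamma_e\mathbb E_{t(u)}p_v-p_u\big)^+\Big].$$
By continuity we may restrict to positive prices. Put $\tilde p_v=\Psi_vp_v$. We bound the terms of (4) at $\tilde p$, for the utilities $\beta W_v$.

- Property 1 gives $Q_v^*(\tilde p_v)\le Q_v^*(p_v)$.
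- For a constant $w>0$, property 2 and (6) give
$$\mathbb E(\beta w-\tilde p_v)^+\le\mathbb E(\Psi_vw-\Psi_vp_v)^+\le K\,\mathbb E(w-p_v)^+.$$
Integrating with $w=W_v'(y)$ gives $\mathbb E(\beta W_v)^*(\tilde p_v)\le K\,\mathbb EW_v^*(p_v)$.
- For an edge $e=(u,v)$, property 3 gives $\gamma_e\tilde p_v\le\Psi_u(\gamma_e\mathbb E_{t(u)}p_v)$. By (6),
$$\mathbb E(\gamma_e\tilde p_v-\tilde p_u)^+\le K\,\mathbb E(\gamma_e\mathbb E_{t(u)}p_v-p_u)^+.$$

Weak duality on each input yields $\mathbb E\,\mathsf{OPT}_\beta\le K\mathcal D_{\rm on}(p)$. So some online algorithm has $\mathbb E[\mathsf{ALG}-\mathsf{OPT}_\beta/K]\ge0$.

We pass to the worst case as in [10]. On a finite set of inputs, the deterministic online algorithms form a compact convex set, and the value on each input is concave and continuous. By the minimax theorem, one algorithm has $\mathsf{ALG}\ge\mathsf{OPT}_\beta/K$ on the whole finite set.

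A general algorithm assigns to each input prefix a point of a compact box, so it is a point of a compact product space. For each input, the points that are feasible and meet the bound on that input form a closed set. We have shown that any finitely many of these sets intersect. Hence they all do. ◀

### 3.3 Stable Operators

Throughout this subsection, $\mathcal F_1\subseteq\dots\subseteq\mathcal F_t$ is any filtration of a finite probability space, and $p$ is positive and $\mathcal F_t$-measurable. The operator $p\mapsto\min_s\mathbb E_sp$ has properties 1–3 of Lemma 6, and we look for stable substitutes. The first has constant accuracy and does not depend on $t$.

▶ **Lemma 7.** *For $0<\varepsilon<1$, there is a $(1/\varepsilon)$-stable operator $\Lambda$ with*
$$(1-\varepsilon)\min_{s\le t}\mathbb E_sp\le\Lambda p\le\min_{s\le t}\mathbb E_sp.$$

**Proof.** Set $Y_t=M_t=p$. For $s<t$, set
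$$Y_s=\mathbb E_s[p-\varepsilon M_{s+1}],\qquad M_s=\min(Y_s,M_{s+1}),$$
and let $\Lambda p=M_1$. This operator is homogeneous. Since $0<M_{s+1}\le p$, we have $(1-\varepsilon)\mathbb E_sp\le Y_s\le\mathbb E_sp$, which gives the two bounds.

Increase $p$ by $\Delta p\ge0$. We claim that $\Delta M_s\ge0$ and $\varepsilon\mathbb E_s\Delta M_s\le\mathbb E_s\Delta p$. This is clear for $s=t$. If it holds for $s+1$, then $\Delta Y_s\ge0$, so $0\le\Delta M_s\le\Delta Y_s+\Delta M_{s+1}$. Therefore
$$\varepsilon\mathbb E_s\Delta M_s\le\Delta Y_s+\varepsilon\mathbb E_s\Delta M_{s+1}=\mathbb E_s\Delta p.$$
The case $s=1$ proves stability. ◀

To retain property 3 over $2H$ consecutive layers, we need an error of order $1/H$ per layer. Lemma 7 would then give only a ratio linear in $H$. The second operator has an exponentially small error, measured against the *soft minimum*
$$\operatorname{sm}(\alpha_1,\dots,\alpha_t)=\Big(\sum_s\alpha_s^{-k}\Big)^{-1/k}.$$
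The soft minimum lies between $t^{-1/k}\min_s\alpha_s$ and $\min_s\alpha_s$, and it decreases when an argument is appended.

▶ **Lemma 8.** *Let $k\ge\max\{2,\log_2t\}$ and $\delta=e^{-k/2}$. There is a $64k$-stable operator $\Phi$ with*
$$(1-\delta)\operatorname{sm}(\mathbb E_1p,\dots,\mathbb E_tp)\le\Phi p\le\operatorname{sm}(\mathbb E_1p,\dots,\mathbb E_tp).$$

**Proof.** We subtract a multiple of the later minimum, as in Lemma 7. This time we do so only on the outcomes that may have a large influence on that minimum, and these are exponentially rare. A related device for damping large overlaps appears in Bourgain and Brezis [3].

Let $K=64k$. Fix a $C^1$ function $\chi$ with $\chi=0$ on $(-\infty,k]$, $\chi=1$ on $[2k,\infty)$, and $0\le\chi'\le2/k$. We define positive $\mathcal F_s$-measurable variables $Y_s$ backwards from $Y_t=p$, and write $M_s=\operatorname{sm}(Y_s,\dots,Y_t)$.

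At stage $s<t$, put $M=M_{s+1}$ and, for $s<r\le t$,
$$\pi_r=(M/Y_r)^k,\qquad g_r=\mathbb E_r\pi_r,\qquad\Gamma_r=\sum_{s<i\le r}g_i,\qquad\Gamma=\Gamma_t.$$
These quantities depend on the stage, and $\sum_{r>s}\pi_r=1$. Define
$$Y_s=\mathbb E_s\Big[p-\frac1KM\chi(\Gamma)\Big].\tag{7}$$
Finally, let $\Phi p=M_1$. The construction is homogeneous and $C^1$ in $p$. The lemma follows from two claims, proved in Appendix C.

▶ **Claim 9.** *For all $s$, $(1-\delta)\mathbb E_sp\le Y_s\le\mathbb E_sp$.*

▶ **Claim 10.** *The derivative of $M_1$ in any direction $dp\ge0$ satisfies $dM_1\ge0$ and $\mathbb E\,dM_1\le K\,\mathbb E\,dp$.*

Claim 9 gives the bounds on $\Phi p$. Integrating Claim 10 along the segment from $p$ to $p'\ge p$ gives stability. ◀

**Proof of Theorem 1.** Set $\varepsilon=1/(4\kappa)$, $k=(2/\varepsilon)\ln(4H)$, $\delta=e^{-k/2}$ and $K=64k$. We apply Lemma 6 to $N$.

Let $v$ be a node of $A_i$ or a gate of epoch $i$, and put $j=t(v)-w_i+1\le2H$. Define $\Psi_v=(1-\delta)^j\Phi$, where $\Phi$ is the operator of Lemma 8 for $\mathcal F_{w_i},\dots,\mathcal F_{t(v)}$. We have
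$$(1-\delta)^{2H+1}(2H)^{-1/k}\ge1-4H\delta-\frac{\ln 2H}{k}\ge1-4^{1-1/\varepsilon}-\frac\varepsilon2\ge1-\varepsilon.$$
Consequently,
$$\Psi_vp\ge(1-\varepsilon)\min_{w_i\le s\le t(v)}\mathbb E_sp.\tag{8}$$
For a node $v$ of $B_i$, define $\Psi_v=(1-\varepsilon)\Lambda$, where $\Lambda$ is the operator of Lemma 7 for $\mathcal F_1,\dots,\mathcal F_{t(v)}$.

All these operators are $K$-stable and satisfy properties 1 and 2 with $\beta=1-2\varepsilon$. If an edge joins nodes with equal labels, its ends have the same operator and property 3 is trivial. Two kinds of edges $(u,v)$ remain.

For a storage edge of $A_i$, with $t(u)=w_i+j-1$, Lemma 8 gives
$$\Psi_vp\le(1-\delta)^{j+1}\operatorname{sm}(\mathbb E_{w_i}p,\dots,\mathbb E_{t(u)}p)\le\Psi_u(\mathbb E_{t(u)}p).$$
For a waiting edge, Lemma 7 and (8) give
$$\Psi_vp\le(1-\varepsilon)\min_{s\le t(u)}\mathbb E_sp\le\Psi_u(\mathbb E_{t(u)}p).$$

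Lemma 6 now gives an algorithm for $N$ with value at least $\mathsf{OPT}_\beta(N)/K$. If $X^*$ is optimal in $G^*$, Lemmas 5(a) and 4(a) give
$$\mathsf{OPT}_\beta(N)\ge\frac{\mathsf{OPT}-2\varepsilon\mathcal W(X^*)}3\ge\frac{\mathsf{OPT}}6.$$
By Lemma 5(b), the competitive ratio on $G^*$ is at most $36K=O(\kappa\log2H)$. ◀

If we take $T$ in place of $H$, there is one epoch and $A_1=G^*$. The common decay factor is then never used, here or in Section 4. This gives the stated bounds for units with different decay factors.

## 4 Public Storage Units: an Efficient Algorithm

The explicit algorithm repeatedly optimizes a plan for the whole horizon as if no more supplies would arrive. We run it on a refinement of $N$.

> **Algorithm 1** Replanning on a Timed Network
>
> 1. Let $X^0=0$.
> 2. For $t=1,\dots,T$: let $X^t$ be a best solution that agrees with $X^{t-1}$ on the variables of nodes with label less than $t$ and produces nothing at nodes with label greater than $t$. Execute its decisions for label $t$.

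A timed network has *depth* $q$ if its nodes can be given ranks in $[q]$ so that supplies occur only at rank 1 and, along every edge, either the rank increases or both rank and label stay the same.

▶ **Lemma 11.** *On a timed network of depth $q$, Algorithm 1 is $q\kappa$-competitive.*

**Proof.** *Utility and value.* Let $\mathcal Q_t$ be the cost incurred at label $t$. For $0\le\lambda<1$, the solution $\lambda X^t+(1-\lambda)X^{t-1}$ is a candidate at step $t$. By concavity and (1),
$$(1-\lambda^\rho)\mathcal Q_t\le(1-\lambda)\big(\mathcal W(X^t)-\mathcal W(X^{t-1})\big).$$
Divide by $1-\lambda$, let $\lambda\to1$, and sum over $t$. This gives $\rho\mathcal Q(X^T)\le\mathcal W(X^T)$, so
$$\mathcal W(X^T)\le\kappa\,\mathsf{ALG}.\tag{9}$$

*Prices decrease.* Let $f_v$ be the inflow of $v$ fixed before step $t$. The dual of the program at step $t$ is $\mathcal D_t(p)=\mathcal D_t^0(p)+\sum_{t(v)=t}Q_v^*(p_v)$, where
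$$\mathcal D_t^0(p)=\sum_{t(v)\ge t}\big(W_v^*(p_v)+f_vp_v\big)+\sum_{e=(u,v):\,t(u)\ge t}c_e(\gamma_ep_v-p_u)^+.$$
It has a minimizer $p^t$, because capping all prices at the largest slope of a utility does not increase it.

For $t\ge2$, we can choose $p^t\le p^{t-1}$ on their common domain, by the standard lattice argument [16]. Indeed, the restrictions of $X^{t-1}$ and $p^{t-1}$ satisfy the optimality conditions for step $t$ without the new supplies. So $p^{t-1}$ minimizes $\mathcal D_t^0$. Each term of $\mathcal D_t^0$ is submodular, and hence
$$\mathcal D_t^0(p\wedge p^{t-1})\le\mathcal D_t^0(p)+\mathcal D_t^0(p^{t-1})-\mathcal D_t^0(p\vee p^{t-1})\le\mathcal D_t^0(p).$$
Since $Q^*$ is nondecreasing, $p\wedge p^{t-1}$ minimizes $\mathcal D_t$ whenever $p$ does.

*One rank at a time.* For $j\ge2$, let $V_j$ be the set of nodes of rank at least $j$, and let $E_j$ be the set of edges entering $V_j$. No edge leaves $V_j$, and $V_j$ has no supplies. Define
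$$F_t(X)=\sum_{v\in V_j}W_v(y_v)-\sum_{e=(u,v)\in E_j}\gamma_ex_e\,p_v^{\min\{t,t(u)\}}.$$
The terms fixed before step $t$ agree for $X^t$ and $X^{t-1}$. To the other terms, add $p_v^t$ times the slack of (2), for each $v\in V_j$ with $t(v)\ge t$. This shows that their sum is at most the part of $\mathcal D_t(p^t)$ belonging to $V_j$ and its internal edges. For $X^t$, the optimality conditions give equality. Thus $F_t(X^t)\ge F_t(X^{t-1})$.

Since prices decrease, $F_t(X^{t-1})\ge F_{t-1}(X^{t-1})$ for $t\ge2$. Also $F_1(X^0)=0$. Therefore $F_T(X^T)\ge0$, and the final flows satisfy
$$\sum_{e=(u,v)\in E_j}\gamma_ex_e\,p_v^{t(u)}\le\mathcal W(X^T).\tag{10}$$

*Dual solution.* Put $p_v=p_v^{t(v)}$. For an edge $(v,w)$ we have $p_w\le p_w^{t(v)}$. By the optimality conditions at step $t(v)$, the terms of (4) belonging to $v$ and its outgoing edges therefore sum to at most
$$W_v(y_v)-Q_v(z_v)+\sum_{e=(v,w)}\gamma_ex_ep_w^{t(v)}-p_v\sum_{e\text{ into }v}\gamma_ex_e.$$
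Summing over $v$ gives
$$\mathsf{OPT}\le\mathsf{ALG}+\sum_{e=(u,v)}\gamma_ex_e\big(p_v^{t(u)}-p_v^{t(v)}\big).$$
An edge contributes only if its labels differ, and then it lies in some $E_j$. By (9) and (10), $\mathsf{OPT}\le\mathsf{ALG}+(q-1)\kappa\,\mathsf{ALG}\le q\kappa\,\mathsf{ALG}$. ◀

**Proof of Theorem 3.** We refine each $A_i$ using the dyadic intervals of a Fenwick tree [8]. Number its layers from 0. Let $\ell=\lfloor\log_22H\rfloor$, and let $2^{\nu(t)}$ be the largest power of 2 dividing $t\ge1$. Replace $A_i$ by the following *blocks*, all of which keep their demands.

- $P_t$ is a copy of layer $t$ with its supplies. It has rank 1.
- $R_t$, for $t\ge1$, is a copy of the existing layers among $t,\dots,t+2^{\nu(t)}-1$, without supplies. It has rank $\nu(t)+2$.

All nodes of $P_t$ and $R_t$ receive the label of layer $t$. If a block ends with layer $t-1$, its outgoing storage edges enter the first layer of $R_t$. These edges increase the rank, since $\nu(t'+2^{\nu(t')})>\nu(t')$. Every copy of $(r,iH)$ gets its own edge to the gate. Gates have rank $\ell+3$, and the parts $B_i$ have rank $\ell+4$. The resulting network $N'$ has polynomial size and depth $\ell+4$.

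Each path of $N$ that starts at a supply lifts to a unique path of $N'$. By (3) and Lemma 5(a), $\mathsf{OPT}(N')\ge\mathsf{OPT}(N)\ge\mathsf{OPT}/3$.

Conversely, each node or edge of $N$ has at most $\ell+2$ copies in $N'$, and no copy is decided later than the original. Adding the copies and dividing by $\ell+2$ turns an online solution of $N'$ into one of $N$. By Lemmas 11 and 5(b), running Algorithm 1 on $N'$ gives a ratio of at most $18\kappa(\ell+2)(\ell+4)$. ◀

## References

1. K. Asgari and M. J. Neely. Optimal regret for online storage control via cumulative policies. arXiv:2609.21262, 2026.
2. B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *FOCS*, 1993.
3. J. Bourgain and H. Brezis. On the equation div $Y=f$ and application to control of phases. *J. Amer. Math. Soc.*, 16, 2003.
4. N. Buchbinder and J. Naor. Improved bounds for online routing and packing via a primal-dual approach. In *FOCS*, 2006.
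5. C.-K. Chau, G. Zhang, and M. Chen. Cost minimizing online algorithms for energy storage management with worst-case guarantee. arXiv:1511.07559, 2015.
6. R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 30, 2001.
7. J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE*, 2009.
8. P. M. Fenwick. A new data structure for cumulative frequency tables. *Software: Practice and Experience*, 24, 1994.
9. A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.
10. T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
11. A. Kim, V. Liaghat, J. Qin, and A. Saberi. Online energy storage management: an algorithmic approach. In *APPROX/RANDOM*, LIPIcs 60, pages 12:1–12:23, 2016.
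12. R. Krishnaswamy, S. Li, and V. Suriyanarayana. Online unrelated-machine load balancing and generalized flow with recourse. arXiv:2211.16216, 2022.
13. K. Patton. Online allocation with concave, diminishing-returns objectives. arXiv:2510.11266, 2025.
14. R. T. Rockafellar and R. J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study*, 6, 1976.
15. M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.
16. D. M. Topkis. Minimizing a submodular function on a lattice. *Operations Research*, 26, 1978.
17. K. D. Wayne. *Generalized Maximum Flow Algorithms*. PhD thesis, Cornell University, 1999.
18. L. Yang, M. H. Hajiesmaili, R. Sitaraman, A. Wierman, E. Mallada, and W. S. Wong. Online linear optimization with inventory management constraints. *Proc. ACM Meas. Anal. Comput. Syst.*, 2020.

## A Hardness of a Single Storage Unit

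After each refill, the algorithm will face a rising sequence of prices that stops at a random point, as in one-way trading [6]. The difficulty is to fit all these sequences into one short list of demands that is known in advance.

**Proof of Theorem 2.** We may assume $H\ge2^7$, since every ratio is at least 1. Let $J=\lfloor(\log_2H-2)/5\rfloor\ge1$. The network is a path from a supply node through a storage node to a demand node. All capacities are 1.

*Demands.* Define words by $\sigma(0,b)=\mathsf S$ and
$$\sigma(j,b)=\sigma(j-1,b)\,\mathsf D_j\;\sigma(j-1,b-1)\,\mathsf D_j\cdots\sigma(j-1,0)\,\mathsf D_j.$$
We call $\sigma(j,b)$ a *block* of level $j$. The displayed subwords of level $j-1$ are its *children*, numbered $0,\dots,b$. The instance has one step for each letter of $\sigma(J,4J)$, followed by idle steps. A letter $\mathsf D_j$ is a demand with $W(y)=2^jy$. A letter $\mathsf S$ is a *slot*, in which one unit of renewable supply may arrive.

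We have $\sigma(j,b)=\sigma(j-1,b)\,\mathsf D_j\,\sigma(j,b-1)$, with $\sigma(j,-1)$ empty. Induction gives $|\sigma(j,b)|+1\le2^{j+b+1}$, so our word has length less than $2^{5J+1}\le H/2$. Since $\gamma\ge1-1/(H-1)$, energy stored during the word retains at least half its amount.

*Supplies.* The whole word is *active*, and so is the first child of every active block. If an active child has a next sibling, an independent fair coin decides whether that sibling is active. No other blocks are active. Supply arrives exactly in the active slots. Note that every active block begins with an active slot.

A slot is described by the child numbers $(c_J,\dots,c_1)$ on the way down to it. These range over all nonnegative integer vectors with $\sum_jc_j\le4J$, and the slot is active with probability $2^{-\sum_jc_j}$. Call it *good* if $\sum_jc_j<4J$, and *bad* otherwise.

Let $\mu$ be the expected number of active good slots. Then $\mu/2^J$ is the probability that $J$ independent geometric variables on $\{0,1,\dots\}$, each of mean 1, sum to less than $4J$. Markov's inequality gives $\mu\ge\frac34 2^J$. The expected number of active bad slots is at most $\binom{5J}J2^{-4J}\le(5e/16)^J\le1$.

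Condition on the input up to an active good slot. For each $j\in[J]$, its ancestor of level $j-1$ (the slot itself if $j=1$) has a next sibling. The $J$ coins for these siblings are still independent and fair. Let $Z$ be the least $j$ whose sibling is active, with $Z=J$ if there is none. Then
$$\Pr[Z\ge j]=2^{1-j},\qquad\mathbb E\,2^Z=J+1.$$
The largest demand before the next active slot, or before the end, is $\mathsf D_Z$.

*Offline value.* Store the unit from each active good slot and deliver it at the corresponding $\mathsf D_Z$. This gives $\mathbb E\,\mathsf{OPT}\ge\mu(J+1)/2$.

*Online value.* Fix a deterministic algorithm and its history up to an active good slot. Let $y_i$ be the amount it would deliver at a later step $i$ if no further supply arrived. Then $\sum_iy_i\le1$. A given demand $\mathsf D_j$ precedes the next supply with probability at most $2^{1-j}$. So the expected utility before the next supply is at most $2\sum_iy_i\le2$. After a bad slot it is at most $2^J$. Hence $\mathbb E\,\mathsf{ALG}\le2\mu+2^J\le4\mu$.

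Averaging gives the same bound for randomized algorithms. Scaling up the utilities removes any additive constant, so the ratio is at least $(J+1)/8=\Omega(\log2H)$. ◀

## B Missing Materials from Section 2

**Proof of Lemma 4.** (a) Write $\mathcal W$ and $\mathcal Q$ for the utility and cost of $X^*$. For $0\le\lambda<1$, the solution $\lambda X^*$ has value at least $\lambda\mathcal W-\lambda^\rho\mathcal Q$. Optimality gives $(1-\lambda^\rho)\mathcal Q\le(1-\lambda)\mathcal W$. Letting $\lambda\to1$ yields $\rho\mathcal Q\le\mathcal W$, and hence $\mathcal W\le\kappa(\mathcal W-\mathcal Q)$.

(b) We simulate the given algorithm while keeping every storage level at least as high as its level. At each step, consider the dispatches that respect the capacities and (2), have the same consumption as the simulated one, produce no more at any node, and leave at least as much in each unit. The simulated dispatch is one of them. Choose one that minimizes total line flow plus total production minus total stored energy.

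Suppose a node has slack in (2). It has no production and no incoming line flow, since either could be reduced. Its surplus therefore comes from its own storage unit $r$, whose new level must be below $\gamma L_r\le L_r$. That level could be raised, a contradiction. ◀

## C Missing Materials from Section 3

We use the notation of Lemma 8. Unless stated otherwise, $M,\pi_r,g_r,\Gamma_r$ and $\Gamma$ refer to stage $s$, and sums run over $s+1,\dots,t$.

**Proof of Claim 9.** We use backward induction, which also shows that the $Y_s$ are positive. The case $s=t$ and the upper bound are immediate.

For every $r>s$, we have $\mathbb E_r\sum_{i\ge r}g_i=\mathbb E_r\sum_{i\ge r}\pi_i\le1$. This implies the classical energy inequality $\mathbb E_{s+1}\Gamma^m\le m!$ (see [9]). To verify it, write
$$\Gamma^m\le m!\sum_{r_1\le\dots\le r_m}g_{r_1}\cdots g_{r_m}$$
and sum out the indices from last to first, each time conditioning at the preceding index. Consequently $\mathbb E_{s+1}e^{\Gamma/2}\le2$, and $\Pr[\Gamma>k\mid\mathcal F_{s+1}]\le2\delta$.

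Since $M\le Y_{s+1}\le\mathbb E_{s+1}p$, we get $\mathbb E_s[M\chi(\Gamma)]\le2\delta\,\mathbb E_sp$. The claim follows from (7) and $K\ge2$. ◀

**Proof of Claim 10.** Identify outcomes with atoms of $\mathcal F_t$. By linearity, it suffices to treat $dp=\mathbf 1_\omega/\Pr[\omega]$ for one outcome $\omega$.

The value of $Y_r$ on an atom of $\mathcal F_r$ depends only on the values of $p$ in that atom. Thus $dY_r$ vanishes outside the atom containing $\omega$. Put $b_r=\mathbb E\,dY_r$. For every random variable $X$,
$$\mathbb E[X\,dY_r]=b_r\,(\mathbb E_rX)(\omega).\tag{11}$$
Also put $a_r=1-\mathbb E[dM_r]/K$, with the convention $dM_{t+1}=0$. We prove by backward induction that
$$0\le b_r\le2a_{r+1}.\tag{12}$$
For $r=t$ we have $b_t=a_{t+1}=1$. Assume (12) for all $r>s$, so that $dY_r\ge0$ for these $r$. In inequalities involving $a_r$ or $b_r$, the variables $g_i$ and $\Gamma_i$ are evaluated at $\omega$.

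*Step 1: bounding the later derivatives by $a_{s+1}$.* We have
$$dM=\sum_i(M/Y_i)^{k+1}dY_i.\tag{13}$$
The coefficient of $dY_i$ is at most $\pi_i$. For $i>r>s$, it is also at most the coefficient of $dY_i$ in $dM_{r+1}$, because $M\le M_{r+1}$. By (11),
$$\mathbb E\,dM\le\sum_{s<i\le r}g_ib_i+\mathbb E\,dM_{r+1}.$$
Together with (12), this gives
$$0\le a_{r+1}\le u_r:=a_{s+1}+\frac2K\sum_{s<i\le r}g_ia_{i+1}.$$
With $u_s=a_{s+1}$, it follows that $u_{r-1}\ge(1-2g_r/K)u_r\ge e^{-4g_r/K}u_r$. Therefore
$$a_{s+1}\ge0\qquad\text{and}\qquad b_r\le2a_{s+1}e^{\Gamma_r/(16k)}.\tag{14}$$

Let $\varphi(x)=e^{-(x-2k)^+/2}$ and $\Sigma=\sum_rb_rg_r\varphi(\Gamma_r)$. We have
$$e^{x/(16k)}\varphi(x)\le2e^{-(x-2k)^+/4}.$$
The right side is nonincreasing, and $g_r=\Gamma_r-\Gamma_{r-1}$. Comparing the sum with an integral gives
$$\Sigma\le4a_{s+1}\int_0^\infty e^{-(x-2k)^+/4}dx=4(2k+4)a_{s+1}\le16k\,a_{s+1}.\tag{15}$$

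*Step 2: differentiating (7).* Taking expectations of the derivative, we obtain
$$b_s=a_{s+1}+\frac{T_1-T_2}K,\qquad T_1=\mathbb E[(1-\chi(\Gamma))\,dM],\quad T_2=\mathbb E[M\chi'(\Gamma)\,d\Gamma].\tag{16}$$
For every $r$, we have $0\le1-\chi(\Gamma)\le\mathbf 1[\Gamma_r<2k]\le\varphi(\Gamma_r)$. Since $\Gamma_r$ is $\mathcal F_r$-measurable, (11) and (13) give $0\le T_1\le\Sigma$.

*Step 3: bounding $T_2$.* Let $\xi_r=\mathbb E_r[M\chi'(\Gamma)]$. Because $M\le Y_r$ and $\chi'$ vanishes on $[2k,\infty)$,
$$0\le\xi_r\le\frac2kY_r\,\mathbf 1[\Gamma_r<2k].\tag{17}$$
Moreover,
$$d\Gamma=\sum_r\mathbb E_r\,d\pi_r,\qquad d\pi_r=k\pi_r\Big(\sum_i\pi_i\frac{dY_i}{Y_i}-\frac{dY_r}{Y_r}\Big).$$
Hence
$$T_2=\mathbb E\sum_r\xi_r\,d\pi_r=\mathbb E\sum_i\pi_i\zeta_i\,dY_i,\qquad\zeta_i=\frac k{Y_i}\Big(\sum_r\pi_r\xi_r-\xi_i\Big).$$
By (17), $\zeta_i\ge-2\varphi(\Gamma_i)$.

For an upper bound on $\zeta_i$, fix any outcome. Let $\tau$ be the last index with $\Gamma_\tau<2k$, which exists since $\Gamma_{s+1}\le1$. Let $\theta=\sum_{r\le\tau}\pi_r$. Using (17), $Y_i\ge M$, $Y_r/M=\pi_r^{-1/k}$, and Hölder's inequality,
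$$\zeta_i\le2\sum_{r\le\tau}\pi_r^{1-1/k}\le2t^{1/k}\theta^{1-1/k}\le4\sqrt\theta.$$

To bound $\theta$, put $S_r=\sum_{s<j\le r}Y_j^{-k}$, so that $\theta=S_\tau/S_t$. The bound $\pi_r\le Y_r^{-k}/S_r$ has an $\mathcal F_r$-measurable right side. Thus, for $r\ge s+2$,
$$g_r\le1-S_{r-1}/S_r\le\ln(S_r/S_{r-1}).$$
Summing over $r>\tau$ gives $\theta\le e^{-(\Gamma-\Gamma_\tau)}$. So $\sqrt\theta\le\varphi(\Gamma)\le\varphi(\Gamma_i)$, and $\zeta_i\le4\varphi(\Gamma_i)$. By (11), we conclude that $-2\Sigma\le T_2\le4\Sigma$.

*Step 4: closing the induction.* By (15) and (16),
$$|b_s-a_{s+1}|\le\frac{4\Sigma}K\le a_{s+1},$$
which is (12) for $s$.

Thus every $dY_r$ is nonnegative, and so is $dM_1$. Finally, Step 1 applies with $s=0$ and $M=M_1$ as well. It gives $a_1\ge0$, that is, $\mathbb E\,dM_1\le K=K\,\mathbb E\,dp$. ◀
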